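\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Bonds of a Dissipative Flow Network Determine How Many Scenarios Robust Optimization Needs: General Theory and Consequences for Gas Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study steady network flows in which each edge flow is a monotone, nonlinear function of the potentials at the ends of the edge, and the withdrawals of the customers are uncertain. Vuffray, Misra and Chertkov showed that two scenarios certify robust feasibility when only potentials are constrained and the uncertainty set is a box. This fails once a flow, a velocity or a compressor power is limited, or the total withdrawal is prescribed. We determine when scenario reduction survives. The answer is one combinatorial parameter: the VC dimension $d$, on the set of customers, of the splits of the graph into two connected parts. For a fixed number of terminals, and for all flow laws at once, a budgeted box with $n$ customers can be replaced exactly by $n^{O(d)}$ polytopes of dimension $O(d)$. With one terminal, $(5/\eps)^{12d}$ scenarios certify all flows up to a fraction $\eps\le1/8$ of the total uncertainty, whatever the size of the network, and every network needs at least $e^{(d-1)/16}$. For natural gas, feasibility of a booking was known to be polynomial on trees and on a single cycle. We obtain a polynomial algorithm for any fixed number of cycles, and an approximation scheme whenever $d$ is bounded, which includes planar networks with customers on a bounded number of faces.
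\end{abstract}

\section{Introduction}

The operator of a gas, water or direct-current network must choose its controls before it knows what the customers will withdraw. The robust maximum profit problem asks for the most profitable controls that respect all limits for every withdrawal vector in an uncertainty set. It has infinitely many nonconvex constraints. One would like to name in advance a small set of scenarios that contains the worst cases. Since the controls act on the flow laws, this set should work for all laws at once.

Earlier work falls into three groups. The first relies on monotonicity. Vuffray, Misra and Chertkov \cite{VMC} proved that potentials are monotone in the withdrawals, so that two corners of a box certify all potential bounds. This was extended to general laws and to friction-dominated transients in \cite{MVZ}. The argument does not reach other constraints: the flow through a pipe on a loop grows with the withdrawals on one side and falls with those on the other. Nor does it reach other uncertainty sets, a question left open in \cite{VMC}. If the total withdrawal is prescribed, the two corners are in general not even admissible.

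The second group studies a prescribed total under the name of booking feasibility. This problem is polynomial for linear laws and on trees \cite{LPS}, polynomial on a single cycle \cite{LPST}, and coNP-hard in general \cite{Thu}. The third group computes worst-case scenarios by global optimization, anew for each candidate design \cite{TGS}. To our knowledge, no criterion has been given that says which networks admit a small set of scenarios.

Our main results give such a criterion. A \emph{bond} is a split of the graph into two connected parts. Let $d$ be the largest number of customers that bonds can split in all possible ways. Theorem~\ref{thm:exact} reduces the uncertainty set, without error, to $n^{O(d)}$ polytopes of dimension $O(d)$. It needs no monotonicity, convexity or continuity of the constraints. Theorem~\ref{thm:finite} shows that, on every network with one terminal, the number of scenarios needed for a fixed accuracy lies between two exponentials in $d$. Hence a class of such networks admits scenario lists of bounded size if and only if $d$ is bounded on it.

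The proof has two stages. In Theorem~\ref{thm:zoning} we replace a scenario by one that gives the same readings at a few chosen nodes and deviates as little as possible from the nominal withdrawals. The customers then fall into zones, each with its own size of deviation. The key fact is that the signs of the deviations can be reversed \emph{independently in each zone} without increasing the number of sign regions beyond the number of chosen nodes. In the second stage this fact bounds both the number of zones and the number of zonings.

Several ingredients are borrowed. Minimizing a maximum deviation to force a bang-bang solution comes from the moment problem \cite{KN}, and repeating it on the undetermined coordinates recalls strict Chebyshev approximation \cite{Rice}. The two facts on discrete harmonic functions that we use are familiar from Tutte's embedding theorem \cite{Tutte}. Reducing worst-case bookings to a polynomial system of fixed dimension is the strategy of \cite{LPST} for the cycle. Traces of bonds on a set of marked nodes are central to the integer programming algorithm of \cite{AFJ}.

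Section~\ref{sec:main} gives the model and the main statements. Section~\ref{sec:cut} collects basic facts on flow solutions. Section~\ref{sec:zoning} proves the structure theorem, and Section~\ref{sec:count} proves the upper and lower bounds. Section~\ref{sec:gas} treats natural gas networks, including a transient pipeline.

\section{Formulation and the Main Results}\label{sec:main}

\subsection{Dissipative Flow Networks}

Let $G=(V,E)$ be a finite connected graph, and let $\partial i$ be the set of neighbors of $i$. A \emph{law} assigns to each direction $(i,j)$ of each edge a continuous function $F_{ij}:\R^2\to\R$, nondecreasing in its first argument, with $F_{ij}(a,b)=-F_{ji}(b,a)$. Thus $F_{ij}$ is nonincreasing in its second argument. Potentials $\pi\in\R^V$ determine flows and productions by
\begin{equation}
\phi_{ij}=F_{ij}(\pi_i,\pi_j),\qquad q_i(\pi)=\sum_{j\in\partial i}\phi_{ij}.
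\end{equation}
Withdrawals are negative productions. For $X\subseteq V$, the sum $q[X]=\sum_{i\in X}q_i$ equals the total flow on the edges leaving $X$. In particular $q[V]=0$.

A directed edge $(i,j)$ is \emph{open} if $F_{ij}(\cdot,b)$ is a bijection of $\R$ for every $b$. A nonempty set $W$ \emph{drains} the network if every node has a directed path of open edges to $W$. Then an open edge leaves every nonempty set disjoint from $W$.

The laws of \cite{VMC} have the form $\pi_i-\pi_j=f_{ij}(\phi_{ij})$, where we take $f_{ij}$ to be an increasing bijection of $\R$. We call them \emph{difference laws}. For these, every nonempty set drains the network. General laws also cover fixed-ratio compression and check valves.

\subsection{Robust Optimization with Local Constraints}

As in \cite{VMC}, the nodes are partitioned into sources $S$, terminals $T\ne\emptyset$ and customers $R\ne\emptyset$. Junctions count as sources with production zero. Put $n=|R|$. The uncertainty set is a nonempty \emph{budgeted box}
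\begin{equation}\label{eq:Q}
Q=\{q_R:\ |q_i-y_i|\le\rho_i\ \forall i\in R,\ \ \underline\Gamma\le q[R]\le\overline\Gamma\},
\end{equation}
where $\rho_i\ge0$. Its total width is $D=2\sum_{i\in R}\rho_i$. Plain boxes and prescribed totals are special cases.

The operator chooses $z=(q_S,\pi_T,F)$ from an arbitrary set $\mathcal Z$, and we assume that $T$ drains the network for each choice. By Lemma~\ref{lem:exist} below, $z$ and $q_R$ determine the potentials and $q_T$. Given a cost function $c$, the robust problem is
\begin{equation}\label{eq:robust}
\begin{aligned}
&\underset{z\in\mathcal Z,\ x}{\text{minimize}} && x\\
&\text{such that} && \forall q_R\in Q:\quad c(q_S,q_T)\le x,\\
& && (\pi_u,\pi_v,q_T)\in\Omega_{uv}(z)\quad\forall u,v\in V.
\end{aligned}
\end{equation}
The sets $\Omega_{uv}(z)$ are arbitrary. The flow on an edge is a function of the potentials at its ends, so (\ref{eq:robust}) includes limits on flows, velocities and compressor powers, as well as the potential bounds of \cite{VMC}.

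\subsection{Bonds and Zonal Scenarios}

A \emph{coloring} is a map $V\to\{\pm1\}$. Its \emph{regions} are the connected components left after deleting all edges whose ends have different colors. Colorings with two regions correspond to bonds. Let $\cC_p\subseteq\{\pm1\}^R$ consist of the restrictions to $R$ of the colorings with at most $p$ regions.

A set $X\subseteq R$ is \emph{shattered} by $\cC_p$ if every map $X\to\{\pm1\}$ extends to a member of $\cC_p$. The VC dimension $d_p\ge1$ is the largest size of a shattered set, and we write $d=d_2$. These numbers depend only on $G$ and $R$. Lemma~\ref{lem:dp} shows that $d_p=O(dp\log p)$ for $p\ge2$.

A \emph{zoning} is a list of nonzero vectors $\sigma^1,\dots,\sigma^m\in\{0,\pm1\}^R$ whose supports, the \emph{zones}, partition $R$. It is \emph{$p$-admissible} if all $2^m$ sums $\pm\sigma^1\pm\dots\pm\sigma^m$ lie in $\cC_p$. Its \emph{cube} is the set of scenarios
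\begin{equation}\label{eq:cube}
q_i=y_i+\rho_i\sum_{k=1}^m s_k\sigma^k_i,\qquad s\in[-1,1]^m.
\end{equation}
Let $\cK_p$ be the union of the cubes of all $p$-admissible zonings. For $p=2$, each corner of such a cube puts the customers on one side of a bond at their upper limits and the others at their lower limits, or puts all customers at the same end of their ranges.

\begin{thm}[Exact Scenario Reduction]\label{thm:exact}
Let $p=|T|+2$. Replacing $Q$ by $Q\cap\cK_p$ does not change the feasible set of (\ref{eq:robust}). The set $\cK_p$ is a union of at most $(2d_p^2n)^{2d_p}$ cubes, each of dimension at most $d_p$.
\end{thm}

The set $\cK_p$ does not depend on the laws, the controls or the constraints. We turn next to finite lists. Suppose that there is one terminal. Call a finite nonempty set $\Sigma\subseteq Q$ an \emph{$\eps$-list} if
\begin{equation}\label{eq:list}
\max_{q_R\in\Sigma}\phi_{ij}\ \ge\ \max_{q_R\in Q}\phi_{ij}-\eps D
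\end{equation}
for every directed edge, every $q_S$ and every difference law. Let $N(\eps)$ be the least number such that every budgeted box on $R$ has an $\eps$-list of at most that size.

\begin{thm}[Number of Scenarios]\label{thm:finite}
For every network with one terminal and every $0<\eps\le1/8$,
\[
e^{(d-1)/16}\ \le\ N(\eps)\ \le\ (5/\eps)^{12d}.
\]
Moreover, for every even $d\ge2$ there is a planar network with this value of $d$ and with $N(\eps)\ge(44\eps)^{-d/2}$.
\end{thm}

\section{Existence and Stability of Flow Solutions: Cut Arguments}\label{sec:cut}

The facts in this section are of a standard kind; compare \cite{Rhe,VMC,MVZ}. We prove them in the form that we need.

\begin{lem}[Bounded Potentials]\label{lem:bound}
Let $W$ drain the network for the law $F$, and let laws $F^\nu$ converge to $F$ pointwise. Suppose that the potentials $\pi^\nu$ are bounded on $W$ and that their productions under $F^\nu$ are bounded on $V\setminus W$. Then the sequence $\pi^\nu$ is bounded.
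\end{lem}
\begin{proof}
Otherwise, along a subsequence, every coordinate converges in $[-\infty,\infty]$ and some limit is infinite. Suppose that $X=\{i:\pi^\nu_i\to+\infty\}$ is nonempty; the case $-\infty$ is symmetric. Let $b$ bound the potentials outside $X$ from above. On each edge $(i,j)$ leaving $X$,
\[
\liminf_\nu F^\nu_{ij}(\pi^\nu_i,\pi^\nu_j)\ge\sup_a F_{ij}(a,b).
\]
The right side is never $-\infty$, and it is $+\infty$ on an open edge. So the total production of $X\subseteq V\setminus W$ is unbounded, a contradiction.
\end{proof}

\begin{lem}[Existence and Uniqueness]\label{lem:exist}
If $T$ drains the network and $\pi_T$ is fixed, then $\pi_{V\setminus T}\mapsto q_{V\setminus T}$ is a homeomorphism of $\R^{V\setminus T}$.
\end{lem}
\begin{proof}
Suppose that $X=\{i:\pi_i>\pi'_i\}$ is nonempty. Each edge leaving $X$ carries at least as much flow under $\pi$ as under $\pi'$, and an open one carries more. Hence $q[X]>q'[X]$, and the map is injective. It is continuous, so it is open by invariance of domain. Its image is closed by Lemma~\ref{lem:bound}, and is therefore the whole space.
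\end{proof}

\begin{lem}[Stability of Flows]\label{lem:lip}
Fix a difference law, $q_S$ and $\pi_T$. The flows of two scenarios satisfy $|\phi_{ij}-\phi'_{ij}|\le\|q_R-q'_R\|_1$ on every edge.
\end{lem}
\begin{proof}
Orient the edge so that $\phi_{ij}>\phi'_{ij}$, and put $\delta=\pi-\pi'$. Then $\delta_i>\delta_j$. If $\delta_i>0$, the set $X=\{v:\delta_v\ge\delta_i\}$ avoids $T$. The difference $\phi-\phi'$ is positive on every edge leaving $X$, including $(i,j)$. These differences sum to $q[X]-q'[X]\le\|q_R-q'_R\|_1$. If $\delta_i\le0$, then $\delta_j<0$, and we argue in the same way with the edges entering $\{v:\delta_v\le\delta_j\}$.
\end{proof}

\section{Zoning Properties of the Dissipative Flow Networks}\label{sec:zoning}

The following theorem makes no use of sources or terminals. In it, $R$ is any nonempty set of nodes, and it may meet $W$.

\begin{thm}[Zoning Theorem]\label{thm:zoning}
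Let $W$ drain the network, and let $\pi$ satisfy $|q_i(\pi)-y_i|\le\rho_i$ for all $i\in R$. Then there are potentials $\pi'$ with
\[
\pi'_W=\pi_W,\quad q_{V\setminus R}(\pi')=q_{V\setminus R}(\pi),\quad q_R(\pi')\in\cK_{|W|}.
\]
In particular, the total $q[R]$ is the same for $\pi$ and $\pi'$.
\end{thm}

\begin{proof}
For $i\notin R$ put $y_i=q_i(\pi)$ and $\rho_i=0$. In the first three steps we assume that each $F_{ij}$ is continuously differentiable, with derivative $\partial_1F_{ij}$ in the first argument bounded below by a positive constant.

\emph{Step 1: peeling.} Start with $Z_1=V$, $\pi^0=\pi$ and $s_0=1$. At round $k$ we have a nonempty set $Z_k$ and potentials $\pi^{k-1}$ with $|q_i(\pi^{k-1})-y_i|\le s_{k-1}\rho_i$ on $Z_k$. Define the free nodes
\[
U_k=\{i\in Z_k\setminus W:\ \partial i\subseteq Z_k\}.
\]
Changing potentials on $U_k$ changes no production outside $Z_k$. Let $(s_k,\pi^k)$ solve
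\begin{equation}\label{eq:peel}
\begin{aligned}
&\underset{s\ge0,\ \tilde\pi}{\text{minimize}} && s\\
&\text{subject to} && \tilde\pi_i=\pi^{k-1}_i && \forall i\notin U_k,\\
& && |q_i(\tilde\pi)-y_i|\le s\rho_i && \forall i\in Z_k.
\end{aligned}
\end{equation}
The pair $(s_{k-1},\pi^{k-1})$ is feasible. By Lemma~\ref{lem:bound} the feasible pairs with $s\le s_{k-1}$ form a compact set. So a minimizer exists, and $s_k\le s_{k-1}\le1$.

Put $a^k_{ij}=\partial_1F_{ij}(\pi^k_i,\pi^k_j)>0$. In Step 2 we find a nonzero vector $\lambda^k\in\R^{Z_k}$ such that
\begin{align}
&\sum_{j\in\partial i}a^k_{ij}(\lambda^k_i-\lambda^k_j)=0 &&\text{if } i\in U_k,\label{eq:harm}\\
&q_i(\pi^k)=y_i+s_k\rho_i\sign\lambda^k_i &&\text{if }\lambda^k_i\ne0.\label{eq:bang}
\end{align}
Let $B_k$ be the support of $\lambda^k$, and set $Z_{k+1}=Z_k\setminus B_k$. The process stops at a round $m$ with $Z_{m+1}=\emptyset$. The layers $B_1,\dots,B_m$ partition $V$.

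Take $\pi'=\pi^m$. No round changes a potential on $W$, and no round after the $k$-th changes a production on $B_k$. So $\pi'_W=\pi_W$, and (\ref{eq:bang}) holds with $\pi'$ in place of $\pi^k$. Consequently the productions outside $R$ are unchanged, and $q_R(\pi')$ has the form (\ref{eq:cube}). Here $\sigma^k$ equals $\sign\lambda^k$ on $B_k\cap R$ and zero elsewhere, and layers without customers are dropped.

\emph{Step 2: multipliers.} If $s_k=0$, take $\lambda^k\equiv1$. Otherwise, view (\ref{eq:peel}) as a problem in $s$ and $\tilde\pi_{U_k}$. It has one equality for each $i\in Z_k$ with $\rho_i=0$. It has two inequalities for each $i\in Z_k$ with $\rho_i>0$, at most one of which is active. The constraint $s\ge0$ is inactive.

The Fritz John conditions \cite{MF} hold at every minimizer of a continuously differentiable program. They provide multipliers, not all zero, at which the Lagrangian is stationary. Those of the objective and the inequalities are nonnegative, and those of inactive inequalities vanish. Let $\mu$ be the multiplier of the objective. Let $\lambda^k_i$ be the multiplier of the equality at $i$, or that of the upper inequality minus that of the lower one. Then (\ref{eq:bang}) holds.

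Stationarity in $s$ gives $\mu=\sum_i\rho_i|\lambda^k_i|$. If $\lambda^k$ were zero, all multipliers would vanish, so $\lambda^k\ne0$. For $i\in U_k$ we have $\partial q_i/\partial\pi_i=\sum_{j\in\partial i}a^k_{ij}$, and $\partial q_j/\partial\pi_i=-a^k_{ij}$ for $j\in\partial i$. So stationarity in $\tilde\pi_i$ is exactly (\ref{eq:harm}).

\emph{Step 3: independent sign reversals.} Choose any $\tau_1,\dots,\tau_m\in\{\pm1\}$, and give $i\in B_k$ the color $\tau_k\sign\lambda^k_i$. We show by induction on $k$ that every $i\in B_k$ is joined to $W$ by a path of one color. The coloring then has at most $|W|$ regions, so the zoning is $|W|$-admissible.

Suppose that $\lambda^k_i>0$; the other case is symmetric. Let $C$ be the component containing $i$ of the subgraph induced by $\{v\in Z_k:\lambda^k_v>0\}$. All nodes of $C$ have the same color.

We claim that $C\not\subseteq U_k$. Otherwise, take a node at which $\lambda^k$ attains its maximum over $C$. Its neighbors lie in $Z_k$, and those outside $C$ have $\lambda^k\le0$. By (\ref{eq:harm}), all its neighbors have the same maximal value, and so they lie in $C$. Since $G$ is connected, this gives $C=V$, which contradicts $W\cap U_k=\emptyset$.

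Choose $j\in C\setminus U_k$. If $j\in W$, we are done; this is always so when $k=1$. Otherwise $j$ has a neighbor in an earlier layer. Let $B_l$, with $l<k$, be the first layer containing a neighbor of $j$. Then $j\in U_l$ and $\lambda^l_j=0$, so (\ref{eq:harm}) reads
\[
\sum_{v\in\partial j}a^l_{jv}\lambda^l_v=0.
\]
Some term is nonzero, so there are terms of both signs. Whatever $\tau_l$ is, $j$ therefore has neighbors of both colors in $B_l$. One of them has the color of $j$, and by induction it is joined to $W$ by a path of that color.

\emph{Step 4: general laws.} Let $\eta_\nu\ge0$ be radial smooth mollifiers on $\R^2$ whose supports shrink to the origin. Put
\[
F^\nu_{ij}(a,b)=(F_{ij}*\eta_\nu)(a,b)+(a-b)/\nu+\kappa^\nu_{ij},
\]
where the constant $\kappa^\nu_{ij}$ makes $F^\nu_{ij}$ agree with $F_{ij}$ at $(\pi_i,\pi_j)$. These are smooth laws with $\partial_1F^\nu_{ij}\ge1/\nu$. They converge to $F$ uniformly on compact sets, and they give $\pi$ the same productions as $F$ does. Steps 1--3 provide potentials $\pi'^{\,\nu}$ for $F^\nu$. By Lemma~\ref{lem:bound} a subsequence converges. Its limit has the required properties, because $\cK_{|W|}$ is closed and does not depend on $\nu$.
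\end{proof}

The theorem can be read in the spirit of the Aquarius theorem of \cite{VMC}. An inspector reads gauges at $W$ and looks for the mildest deviations from nominal demand that explain the readings. An island of excess production that contains no gauge is never needed, since it can be traded against the deficit around it. The difficulty lies in the parts of the network where the multipliers vanish and impose no structure. Step 3 turns this to advantage. Each border node of such a part is a gauge or touches both colors, so the part can be colored independently of what came before.

\section{Counting the Scenarios}\label{sec:count}

\subsection{Upper Bounds}

Let $\mathcal Y$ be a family of maps from a finite set to a set of $L\ge2$ labels. A set $X$ is \emph{Natarajan-shattered} if there are labels $a_i\ne b_i$, for $i\in X$, such that every choice of one label from each pair extends to a member of $\mathcal Y$. Haussler and Long \cite{HL} proved the following. If every such set has at most $\ell$ elements, then $\mathcal Y$ has at most $\sum_{k\le\ell}\binom rk\binom L2^k$ restrictions to any set of at most $r$ points.

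\begin{lem}[Counting Labelings]\label{lem:count}
Let $\cC\subseteq\{\pm1\}^R$ have VC dimension at most $\ell$. Let $\Lambda=-\Lambda$ be a set of $L$ nonzero reals. Let $\mathcal Y$ consist of the maps $\xi:R\to\Lambda$ such that $g\circ\xi\in\cC$ for every odd $g:\Lambda\to\{\pm1\}$. Then $\mathcal Y$ has at most
\[
\sum_{k\le2\ell}\binom rk\binom L2^k
\]
restrictions to any set of at most $r$ customers.
\end{lem}
\begin{proof}
Let $X$ be Natarajan-shattered with pairs $a_i\ne b_i$. A uniformly random odd $g$ satisfies $g(a_i)\ne g(b_i)$ with probability at least $1/2$. So some $g$ does this on at least half of $X$, and that part of $X$ is shattered by $\cC$. Hence $|X|\le2\ell$, and the bound of \cite{HL} applies.
\end{proof}

For a $p$-admissible zoning and labels $s_k\in\Lambda$, the map $\xi=\sum_ks_k\sigma^k$ belongs to the family $\mathcal Y$ of $\cC_p$, because
\begin{equation}\label{eq:odd}
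g\circ\xi=\sum_kg(s_k)\sigma^k\in\cC_p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $z$, a scenario $q_R\in Q$ and nodes $u,v$. Apply Theorem~\ref{thm:zoning} with $W=T\cup\{u,v\}$. The new scenario has the same total, so it lies in $Q\cap\cK_p$. Since $\pi_T$ and $q_S$ are unchanged, $\pi'$ is its unique solution under $z$. The values $\pi_u$, $\pi_v$ and $q_T$ are unchanged too. So any constraint that fails somewhere on $Q$ fails somewhere on $Q\cap\cK_p$.

Choosing one customer from each zone of a $p$-admissible zoning gives a set shattered by $\cC_p$. So there are at most $d_p$ zones. The zoning is determined by $\xi=\sum_kk\sigma^k$, whose labels lie in $\{\pm1,\dots,\pm d_p\}$. By (\ref{eq:odd}) and Lemma~\ref{lem:count}, the number of zonings is at most
\[
\Bigl(1+n\tbinom{2d_p}{2}\Bigr)^{2d_p}\le(2d_p^2n)^{2d_p}.\qedhere
\]
\end{proof}

\begin{lem}[Bonds Control All Colorings]\label{lem:dp}
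For $p\ge2$ we have $d_p=O(dp\log p)$.
\end{lem}
\begin{proof}
In a coloring with more than two regions, contract the regions and take a leaf of a spanning tree. The corresponding region has a connected complement. Reversing its color multiplies the coloring by one with two regions, and lowers the number of regions. So every member of $\cC_p$ is a product of $p-1$ members of $\cC_2$. By Sauer's lemma \cite{Sauer}, $\cC_2$ has at most $(er/d)^d$ restrictions to $r\ge d$ customers. Hence $2^{d_p}\le(ed_p/d)^{d(p-1)}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:finite}]
We may assume $D>0$. Let $\Sigma$ be a maximal subset of $Q\cap\cK_2$ whose points are more than $\eps D$ apart in the $\ell_1$ norm.

Given a scenario and an edge $(i,j)$, apply Theorem~\ref{thm:zoning} with $W=\{i,j\}$. Add a constant to $\pi'$ to restore the terminal potential; under a difference law this changes no flow. We obtain a scenario in $Q\cap\cK_2$ with the same $\phi_{ij}$. It is within $\eps D$ of $\Sigma$, so $\Sigma$ is an $\eps$-list by Lemma~\ref{lem:lip}.

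We bound $P=|\Sigma|$ by Dudley's sampling argument \cite{Dud}. Put $\theta=(\ln P)/(2d)$. We may assume $\theta\ge1$. Let $L=2\lceil1/\eps\rceil\le4/\eps$ and
\[
\Lambda=\{\pm1/L,\pm3/L,\dots,\pm(L-1)/L\}.
\]
Write each point of $\Sigma$ in the form (\ref{eq:cube}), and round each $s_k$ to a nearest element of $\Lambda$. This moves the point by at most $\eps D/4$. By (\ref{eq:odd}) it produces a labeling in the family $\mathcal Y$ of $\cC_2$.

The rounded points are more than $\eps D/2$ apart. If a customer $i$ is drawn with probability $2\rho_i/D$, any two of the labelings therefore differ at $i$ with probability greater than $\eps/2$. Draw $r=\lceil4(\ln P)/\eps\rceil$ customers independently. A given pair of labelings agrees on all of them with probability less than $P^{-2}$. So some sample separates all $P$ labelings. As $2d\le r\le10d\theta/\eps$, Lemma~\ref{lem:count} gives
\[
e^\theta=P^{1/(2d)}\le\frac{er}{2d}\cdot\frac8{\eps^2}\le\frac{40e\theta}{\eps^3}\le\frac{80e^{\theta/2}}{\eps^3}.
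\]
Thus $P\le(80/\eps^3)^{4d}\le(5/\eps)^{12d}$.
\end{proof}

With several terminals, taking $W=T\cup\{i,j\}$ gives the same upper bound with $d_{|T|+2}$ in place of $d$.

\subsection{Lower Bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:finite}]
For the first bound we may assume $m=\lfloor d/2\rfloor\ge1$. Take a set $X$ of $2m$ customers shattered by $\cC_2$. Let $Q$ require $|q_i|\le1$ on $X$, $q_i=0$ on $R\setminus X$, and $q[R]=0$. Put $q_S=0$. Then the terminal produces nothing, and $D=4m$. Let $\Sigma$ be an $\eps$-list.

For $Y\subset X$ with $|Y|=m$, choose a side $A$ of a bond with $A\cap X=Y$. Choose a spanning tree with exactly one edge $(u,v)$ leaving $A$. Use the law $\pi_i-\pi_j=\beta_{ij}\phi_{ij}|\phi_{ij}|$, with $\beta_{ij}=1$ on the tree and $\beta_{ij}=M$ elsewhere.

By Lemma~\ref{lem:lip}, applied against the zero scenario, all flows are at most $2m$ in absolute value. Summing along the tree shows that potential differences are bounded independently of $M$. As $M\to\infty$, the flows off the tree therefore vanish, and $\phi_{uv}\to q[A]=q[Y]$ uniformly on $Q$. The maximum of $q[Y]$ over $Q$ is $m$. So $\Sigma$ contains a scenario with $q[Y]\ge m-4m\eps\ge m/2$.

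Now fix a scenario in $Q$ and draw $Y$ uniformly. Then $q[Y]$ is a sum of $m$ draws without replacement from numbers in $[-1,1]$ with mean zero. By Hoeffding's inequality \cite{Hoe}, it reaches $m/2$ with probability at most $e^{-m/8}$. Hence $|\Sigma|\ge e^{m/8}\ge e^{(d-1)/16}$.

For the second bound, take a junction $u$ adjacent to the terminal $t$, and $2m$ customers each adjacent to both. This graph is planar and has $d=2m$. Use the set $Q$ above with $X=R$, and put $\pi_t=0$. Let $\psi_\pm(a)=a/2\pm|a|/4$. For $q^*\in Q$, consider the difference law
\begin{align*}
\phi_{iu}&=q^*_i/2+\psi_-(\pi_i-\pi_u),\\
\phi_{it}&=q^*_i/2+\psi_+(\pi_i-\pi_t),\qquad \phi_{ut}=M(\pi_u-\pi_t).
\end{align*}
The scenario $q^*$ has $\pi\equiv0$. By Lemma~\ref{lem:lip}, $|\phi_{ut}|\le4m$ on $Q$. So as $M\to\infty$ we have $\pi_u\to0$ and $\pi_i\to q_i-q^*_i$, uniformly on $Q$. Since $q[R]=0$,
\[
\phi_{ut}=\sum_{i\in R}\phi_{iu}\longrightarrow-\tfrac14\|q_R-q^*\|_1 .
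\]
Every $q^*\in Q$ must therefore lie within $4\eps D=16\eps m$ of any $\eps$-list. Project onto $m$ of the coordinates. The image of $Q$ is $[-1,1]^m$, of volume $2^m$. An $\ell_1$ ball of radius $16\eps m$ has volume $(32\eps m)^m/m!\le(32e\eps)^m$. So the list has at least $(16e\eps)^{-m}\ge(44\eps)^{-d/2}$ points.
\end{proof}

\section{Illustration with Natural Gas Networks}\label{sec:gas}

For gas in steady state, the potential is the squared pressure, and
\begin{equation}\label{eq:gas}
\pi_i-\pi_j=\beta_{ij}\phi_{ij}|\phi_{ij}|-b_{ij}.
\end{equation}
Here $\beta_{ij}=\beta_{ji}>0$ is the resistance of the pipe, and $b_{ij}=-b_{ji}$ is an additive compression \cite{VMC}. The network is \emph{passive} if $b=0$. The bound $e^{(d-1)/16}$ above was proved with passive gas laws alone.

\subsection{Layouts of Small Dimension}

\begin{lem}[Nearly Planar Layouts]\label{lem:planar}
Suppose that deleting $\gamma$ edges leaves a connected plane graph in which all customers lie on the boundaries of $h$ faces. Then for $p\ge2$,
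\[
d_p\le3h+2(p+\gamma)-4.
\]
\end{lem}
\begin{proof}
A coloring with at most $p$ regions in $G$ has at most $p+\gamma$ regions in the plane graph. Let $H$ be the multigraph formed by the duals of the edges whose ends have different colors. The degree of a face in $H$ is the number of color changes along its boundary walk, and so it is even. By planar duality, the cycle rank of $H$ is the number of regions minus one. Hence
\begin{equation}\label{eq:euler}
\sum_{w\in V(H)}(\deg_Hw-2)\le2(p+\gamma)-4,
\end{equation}
and every term is nonnegative.

Let $X$ be shattered. Assign each of its nodes to one of the $h$ faces containing it. Color the nodes assigned to each face alternately, in their order of first appearance on its boundary walk. In any extension, the degrees of these faces sum to at least $|X|-h$. For an extension with at most $p$ regions, (\ref{eq:euler}) bounds this sum by $2h+2(p+\gamma)-4$.
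\end{proof}

So $d\le3$ for trees, cycles and cactus graphs, and for every planar mesh, however large, whose customers lie on the outer boundary. A graph with $\gamma=|E|-|V|+1$ independent cycles has $d\le2\gamma+3$, wherever its customers are.

\subsection{Bookings and Maximum Profit}

\begin{lem}[Listing the Cubes]\label{lem:enum}
Fix $p$ and $\ell$. For networks with $d_p\le\ell$, one can list in polynomial time a family of zonings, each with at most $\ell$ zones, that contains all $p$-admissible ones.
\end{lem}
\begin{proof}
A sign pattern on $X\subseteq R$ extends to $\cC_p$ exactly when $X$ splits into at most $p$ groups of constant sign that lie in disjoint connected subgraphs. Indeed, such subgraphs can be grown until they partition $V$. For bounded $|X|$, the existence of these subgraphs can be decided in polynomial time \cite{RS}.

Let $\cC^j$ consist of the sign vectors on the first $j$ customers whose restrictions to all sets of at most $\ell+1$ customers pass this test. It has VC dimension at most $\ell$, and membership in it can be tested in polynomial time. Let $\mathcal Y^j$ be its family of labelings from Lemma~\ref{lem:count}, with $\Lambda=\{\pm1,\dots,\pm\ell\}$. Each $\mathcal Y^j$ has polynomial size, and members of $\mathcal Y^{j+1}$ restrict to members of $\mathcal Y^j$. So the families can be listed one after another. The last one contains $\sum_kk\sigma^k$ for every $p$-admissible zoning.
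\end{proof}

A \emph{booking} for a passive network is a set $Q$ with $q[R]=0$ in which entries range over intervals $[0,\overline q_i]$ and exits over intervals $[\underline q_i,0]$. All other nodes produce nothing, and potentials are determined up to a constant. The booking is \emph{feasible} if every scenario has potentials within given bounds $[\underline\pi_i,\overline\pi_i]$. Equivalently \cite{LPS},
\begin{equation}\label{eq:book}
\pi_u-\pi_v\le\overline\pi_u-\underline\pi_v\qquad\forall u,v\in V,\ \forall q_R\in Q.
\end{equation}
By Theorem~\ref{thm:zoning} with $W=\{u,v\}$, it suffices to check (\ref{eq:book}) on $Q\cap\cK_2$. All data below are rational.

\begin{cor}[Fixed Number of Cycles]\label{cor:cycles}
For gas networks with a fixed number $\gamma$ of independent cycles, the following can be decided in polynomial time.

(a) Whether a booking for a passive network is feasible.

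(b) Whether (\ref{eq:robust}) has a feasible point with a given value of $x$. Here the numbers of terminals and of controlled injections and compressions are fixed. The cost, the set $\mathcal Z$ and the constraints are described by polynomials of bounded degree in the controls, $q_T$, $\pi_u$, $\pi_v$ and $\phi_{uv}$.
\end{cor}
\begin{proof}
List the cubes by Lemmas~\ref{lem:planar} and~\ref{lem:enum}, with $p=2$ for (a) and $p=|T|+2$ for (b). Fix a spanning tree. Take as variables the cube coordinates $s$ and the $\gamma$ flows off the tree. For (b), add the controls and $q_T$. The number of variables is bounded, and on each cube all flows are affine functions of them.

These functions have polynomially many sign vectors, which can be listed in polynomial time. For each sign vector, summing (\ref{eq:gas}) along the tree makes every potential difference a quadratic polynomial. Balance, the laws off the tree, the terminal potentials and membership in $Q$ become polynomial conditions.

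So the failure of (\ref{eq:book}) is an existential sentence over the reals. By Theorem~\ref{thm:exact}, the question in (b) is an existential-universal sentence. Both have polynomial length, bounded degree and a bounded number of variables. Such sentences can be decided in polynomial time \cite{Ren}.
\end{proof}

\begin{cor}[Approximation Scheme for Bookings]\label{cor:fptas}
Fix $\ell$, and consider bookings for passive networks with $d\le\ell$. In time polynomial in the input size and $1/\eps$, one can compute a list $\Sigma\subseteq Q$, independent of the resistances, such that
\[
\max_\Sigma(\pi_u-\pi_v)\ge\max_Q(\pi_u-\pi_v)-\eps\Pi\qquad\forall u,v\in V.
\]
Here $\Pi$ is the largest potential difference that occurs over $Q$.
\end{cor}
\begin{proof}
We may assume $\Pi>0$. Put $w_{ij}=\sqrt{\Pi/\beta_{ij}}$, and let $w(X)$ be the sum of these numbers over the edges leaving $X$. Every scenario in $Q$ has $|q[X]|\le w(X)$. For potential drops in $[-\Pi,\Pi]$, the flow grows with the drop at rate at least $w_{ij}/(2\Pi)$.

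Let $q,q',q^1,q^2\in Q$ satisfy $q-q'=\eta(q^1-q^2)$ with $\eta\ge0$. Consider a gap of length $g$ between consecutive values of $\pi-\pi'$, and let $X$ be the set of nodes above it. Then
\[
\frac{g\,w(X)}{2\Pi}\le q[X]-q'[X]\le2\eta\,w(X).
\]
So $g\le4\eta\Pi$. Each potential difference therefore changes by at most $4|V|\eta\Pi$ between $q$ and $q'$.

Intersect each listed cube with $Q$. The result is a polytope of dimension at most $\ell$ with a bounded number of vertices. Put $M=\lceil4(\ell+1)|V|/\eps\rceil$. Let $\Sigma$ contain the convex combinations of at most $\ell+1$ vertices of each polytope whose weights are multiples of $1/M$.

By Carath\'eodory's theorem, any point $q$ of the polytope is a convex combination of at most $\ell+1$ vertices. Changing each weight by less than $1/M$ gives a point $q'\in\Sigma$. The difference $q-q'$ has the form above with $\eta\le(\ell+1)/M$, which proves the claim.
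\end{proof}

Each listed scenario is evaluated by one convex minimization of the energy function of \cite{VMC}. When all nodes have the same potential bounds, $\Pi$ alone decides feasibility, and the list determines it within a factor $1-\eps$.

\subsection{A Pipeline with Uncertain Timing}

The Zoning Theorem also yields a dynamic statement. Divide a pipeline, which may contain compressors, into an inlet $0$ and cells $1,\dots,M$. The implicit Euler scheme for friction-dominated flow, over time steps $k=1,\dots,K$, has the form
\begin{equation}\label{eq:dyn}
m_i(\pi_{i,k})-m_i(\pi_{i,k-1})+\sum_{j\in\partial i}F^k_{ij}(\pi_{i,k},\pi_{j,k})=q_{i,k}.
\end{equation}
The stored mass $m_i$ is continuous and nondecreasing, and each $F^k$ is a law with all edges open. The initial and inlet potentials are given. The outlet profile $(q_{M,k})_k$ ranges over a budgeted box $Q$, which expresses rate limits and a daily volume. The other productions are given.

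\begin{cor}[Eight Jumps Suffice]
For any profile in $Q$ and any two grid points, there is a profile $q_{M,k}=y_k+\rho_k\xi_k$ in $Q$ that gives the same potentials at both points, and for which $\xi_{k+1}\ne\xi_k$ at most eight times. This holds for all $M$ and $K$.
\end{cor}
\begin{proof}
Form a network on the grid points $(i,k)$ with $i,k\ge1$, together with one terminal $t$ at potential zero. Spatial edges keep their laws. The edges to the inlet are attached to $t$, with the inlet potentials absorbed into their laws. An edge from $(i,k)$ to $(i,k+1)$, or to $t$ when $k=K$, carries the flow $m_i(\pi_{i,k})$. Parallel edges are merged by adding their laws, and the initial masses are added to the productions at $k=1$. Then (\ref{eq:dyn}) is flow conservation, and $t$ drains the network.

The graph is planar, and the outlet nodes lie in time order on one face. Apply Theorem~\ref{thm:zoning} with $W$ consisting of $t$ and the two grid points. It gives a profile in $Q$ with $\xi=\sum_ls_l\sigma^l$ for a $3$-admissible zoning. By (\ref{eq:euler}), each sum $\sum_l\pm\sigma^l$ changes sign at most four times along the outlet. With uniformly random signs, it changes sign at each jump of $\xi$ with probability at least $1/2$. So $\xi$ has at most eight jumps.
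\end{proof}

Hence any violation of an instantaneous limit on pressure, flow, velocity or compressor power is already produced by such a step profile.

\section{Path Forward}

We have shown that scenario reduction in dissipative networks extends beyond monotone constraints, and that its cost under budgeted uncertainty is governed by the VC dimension of the bonds. Three questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:finite} determines the growth of $N(\eps)$ with $d$ on every network. It determines the growth with $1/\eps$ only for the worst networks of a given dimension. The exponent of an individual network is unknown. Our lower bounds also use a prescribed total, and plain boxes may need fewer scenarios.
\item Corollary~\ref{cor:fptas} is an approximation scheme. We do not know whether booking feasibility can be decided exactly in polynomial time for bounded $d$. Optimization over many controls also remains a nonconvex problem after the reduction.
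\item The peeling argument preserves the box and the total, but not a weighted budget or an ellipsoid. Its dynamic use above covers one discretized pipeline without inertia. At a junction the space-time graph is no longer planar, so transient networks need a further idea.
\end{itemize}

\end{document}
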